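# Instance-Optimal Clustering in Almost-Linear Time via Multifiltering with Lies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to cluster $n$ samples from a mixture of $k$ distributions on $\mathbb R^d$, each with covariance at most $\sigma^2\mathbf I$. Diakonikolas, Kane, Kongsgaard, Li and Tian showed that a multifilter clusters uniform mixtures in almost-linear time when all means are $\Omega(\sigma\sqrt k\log k)$ apart. This is nearly optimal for the hardest arrangement of the means. We ask whether almost-linear time suffices to be optimal for *every* arrangement, and show that it does. Let $\mathrm{OPT}$ be the largest Bayes error of a bounded-covariance mixture with the given means and weights. For any fixed $\epsilon_0>0$, our algorithm runs in time $\widetilde O(n^{1+\epsilon_0}d)$ and misclassifies an expected $O(\mathrm{OPT}+\eta+kd/n)$ fraction of the points, where $\eta$ is the fraction of adversarial outliers. It is given only the points and $\sigma$, and assumes no separation and no minimum weight.

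The main tool is a multifilter that does not discard a point for falling on the wrong side of a split. It counts such events, as in searching with lies, and chooses its splits by smooth boosting. This lets the margins of the splits be independent of $k$, and yields an almost-linear time greedy packing of any point set into pieces of bounded covariance.

## 1 Introduction

We give an almost-linear time algorithm for clustering heavy-tailed mixtures whose error is optimal, up to a constant factor, for each arrangement of the component means. We first describe the setting and the question.

**Clustering bounded-covariance mixtures.** Consider a mixture $\sum_{i\in[k]}\alpha_i\mathcal D_i$ with positive weights, where $\mathcal D_i$ has mean $\mu_i$ and covariance at most $\sigma^2\mathbf I$. A clustering algorithm outputs a partition of the $n$ samples. Its *error* is the fraction of samples outside the part matched to their component, under the best partial matching of parts to components. In particular, points in surplus parts count as errors.

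Diakonikolas, Kane, Kongsgaard, Li and Tian [DKKLT22] obtained error $1\%$ on uniform mixtures with pairwise separation $\Omega(\sigma\sqrt k\log k)$, in time $O(n^{1+\epsilon_0}\max(k,d))$. Their algorithm is a *multifilter*: a tree of overlapping subsets of the data, produced by splitting along one-dimensional projections.

**Beyond minimum separation.** Separation $\Omega(\sigma\sqrt k)$ is necessary when the means form a regular simplex. It is far from necessary for other arrangements. If the means lie on a line, $O(\sigma)$ suffices for every $k$. The following benchmark measures each arrangement separately.

**Definition 1 (Oracle error).** For means $\mu_i$ and weights $\alpha_i$, let
$$\mathrm{OPT}:=\sup_{\mathcal D_1,\dots,\mathcal D_k}\ \inf_{f:\mathbb R^d\to[k]}\ \sum_{i}\alpha_i\Pr_{X\sim\mathcal D_i}[f(X)\ne i],$$
where $\mathcal D_i$ ranges over distributions with mean $\mu_i$ and covariance at most $\sigma^2\mathbf I$.

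This is the error that can be guaranteed by an oracle which knows the whole mixture and has unlimited time. A multifilter picks its directions separately in different regions of space, so one may hope that it adapts to the arrangement.

**Question 1.** *Can a multifilter match the oracle error up to a constant factor, for all means and weights, in almost-linear time?*

### 1.1 Our results

The answer is yes. A sample is *$\eta$-corrupted* if an adversary has inspected it and replaced up to $\eta n$ points.

**Theorem 1 (informal, see Theorem 4 and Corollary 1).** *For any fixed $\epsilon_0>0$, there is an algorithm which takes $\sigma$ and an $\eta$-corrupted sample of size $n$ from any mixture as above, runs in time $\widetilde O(n^{1+\epsilon_0}d)$, and has expected error at most*
$$\mathrm{poly}(1/\epsilon_0)\cdot\Big(\mathrm{OPT}+\eta+\frac{kd}{n}\Big).$$

The algorithm is not told $k$, the weights, or $\eta$. For any fixed means and weights, no algorithm can guarantee error below $\mathrm{OPT}-o(1)$ as $n\to\infty$ (Proposition 1). Another setting of the parameters gives time $\widetilde O(nd)$ with a $\mathrm{polylog}(n)$ factor in the error.

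Section 5.3 derives three consequences. The first two are for error $1\%$, with $n=\Omega(kd)$ samples and a small constant fraction of outliers.

- Separation $O(\sigma\sqrt k)$ suffices for arbitrary weights, with no $nk$ term in the running time.
- If the means have bounded doubling dimension, separation $O(\sigma)$ suffices for every $k$ and $d$.
- There are mixtures on which our error is $O(1/k)$ for large $n$, while every classifier that first projects onto the top $k$ principal components has error at least $1/2$.

Theorem 1 rests on a result about arbitrary point sets. A *fractional subset* gives each point a weight in $[0,1]$. Fractional subsets are *disjoint* if their weights sum to at most one at each point.

**Theorem 2 (informal, see Theorem 3).** *Fix $\epsilon_0>0$. Given $n$ points and $R\ge1$, one can compute in time $\widetilde O(n^{1+\epsilon_0}d)$ disjoint fractional subsets, each of covariance $O(R^2)\mathbf I$, with the following property. For every power of two $s\in[1,n]$ and every set $S$ of covariance at most $\mathbf I$, the subsets of mass at least $\frac34s$ cover all but $s+|S|/R^2$ of $S$.*

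**Remark 1 (Prior work).** Let $\alpha=\min_i\alpha_i$. For general weights, [DKKLT22] requires separation $\Omega(\sigma\alpha^{-1/2}\log\frac1\alpha)$ and tolerates an $\alpha/4$ fraction of outliers. Diakonikolas, Kane, Lee and Pittas [DKLP25] reach separation $O((\sigma_i+\sigma_j)\alpha^{-1/2})$ in polynomial time. Neither gives a guarantee below its threshold.

In two respects [DKLP25] does more than we do: it allows an unknown scale $\sigma_i$ for each component, and it bounds the error on each component separately. We use one known $\sigma$ and count errors over all points. Our constants are large, and we make no claim of practicality.

### 1.2 Technical overview

From now on we rescale so that $\sigma=1$.

#### 1.2.1 Prior approaches and their limitations

**Going through mean estimates.** The algorithm of [DKKLT22] computes a list of candidate means and then clusters by distance. List-decodable mean estimation has worst-case error $\Omega(\sqrt k)$, so this reduction says nothing about closer means.

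**Permanent deletion.** A split with margin $r$ can cut off about $1/r^2$ of a heavy-tailed component. Isolating one of $k$ components takes about $\log k$ splits, and the losses add up. The margins must therefore grow with $k$. A second logarithm arises in converting tail bounds to variance bounds; see [DKKLT22, Section 4.8].

#### 1.2.2 Our techniques

**Bounded covariance implies purity.** By duality, $\mathrm{OPT}$ is within a factor of two of the cost of placing disjoint ellipsoids around the means. Suppose a set of bounded covariance with mean $m$ contains points $X_a$ and $X_b$ from different components. Then $X_a+X_b-m$ is a plausible sample from both, and it lies outside one of the two ellipsoids. Hence *any* disjoint family of bounded-covariance sets mixes labels on only an $O(\mathrm{OPT})$ fraction of the data. To avoid breaking components apart, it remains to extract such sets in decreasing order of size.

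**Multifiltering with lies.** We record a *lie* whenever a point falls on the wrong side of a split. A leaf keeps the points that lied on at most a $\delta$ fraction of its path. By Markov's inequality, a component now loses an $O(1/(\delta r^2))$ fraction of its points, whatever the depth. A volume argument bounds the overlap between leaves.

To make the leaves small, we choose each split to be balanced for a capped exponential weighting that favors points with few lies. When we cannot find such a split, filtering produces a large set of bounded covariance, which is what we wanted to extract.

**From constant error to $O(\mathrm{OPT})$.** The extracted sets locate most means to within $O(1)$, but may miss a constant fraction of each component. We grow them by packing semidefinite programs. To do this quickly, each point needs a short list of candidate centers.

We obtain the lists by running the same multifilter on the centers, with margins $1,2,4,\dots$. A center that can be isolated at margin $R$ misses an $O(R^{-2})$ fraction of its component. Centers that cannot be isolated lie in a crowd of covariance $O(R^2)$, and such a crowd forces the oracle to err at rate $\Omega(R^{-2})$ as well.

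### 1.3 Related work

**Mixture models.** Spectral algorithms under separation conditions appear in [VW04, AM05, KK10, AS12]. Higher moments allow smaller separation for light-tailed components, at a higher cost in samples and time [DKS18, HL18, KSS18, DHPT24]. For two classes with known moments, worst-case classification is the subject of the minimax probability machine [LEBJ02]. Lemma 2 is an instance of the standard duality for moment problems [BP05].

**Algorithmic tools.** The multifilter is due to [DKS18, DKK20]. The Schatten potential in Section 4.3 is taken from [DKKLT22, Section 2.3]. Counting lies by a volume argument goes back to [Ber64, RMKWS80], and capped exponential weights come from smooth boosting, as in [BHK09]. Our tradeoff between overlap and margin parallels that of sparse covers [AP90]. Packing SDPs were used for robust mean estimation in [CDG19].

### 1.4 Organization

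Section 2 fixes notation and collects tools. Section 3 relates the oracle error to sets of bounded covariance. Section 4 develops the multifilter and proves Theorem 2. Section 5 proves Theorem 1 and its consequences.

## 2 Preliminaries

### 2.1 Notation

**Weights and matrices.** We identify a point $X_a$ with its index $a$. For nonnegative weights $w$, write $w(S)=\sum_{a\in S}w_a$, and let $|w|$ be the total mass and $\mu_w$ the weighted mean. Let
$$\widetilde{\mathrm{Cov}}_w=\sum_aw_a(X_a-\mu_w)(X_a-\mu_w)^\top,\qquad \mathrm{Cov}_w=\widetilde{\mathrm{Cov}}_w/|w|,$$
$$V_\mu(S)=\Big\|\sum_{a\in S}(X_a-\mu)(X_a-\mu)^\top\Big\|_{\rm op},\qquad \|x\|_{\mathbf M}^2=x^\top\mathbf Mx .$$

**Parameters.** Assume $n\ge4$. Fix $\beta\in[1/\log_2n,1]$ and set $F=2^{\lceil\beta\log_2n\rceil}$, so that $\max(2,n^\beta)\le F\le n^{2\beta}$. From here on, constants in $O(\cdot)$ are absolute, and $\widetilde O$ hides $\mathrm{polylog}(nd)$ factors.

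We count real arithmetic operations. "With high probability" means with failure probability $(nd)^{-C}$, for a constant $C$ of our choice. We call randomized subroutines polynomially many times and condition on all calls succeeding.

**Data.** Our analysis uses the following deterministic condition.

**Assumption 1.** The set $[n]$ is partitioned into clusters $T_1,\dots,T_k$ of sizes $n_i$, and there are subsets $S_i\subseteq T_i$ with $V_{\mu_i}(S_i)\le3n_i$. We write $B=[n]\setminus\bigcup_iS_i$.

### 2.2 Technical tools

**Fact 1.** *For every $m\in\mathbb R^d$,*
$$\sum_aw_a(X_a-m)(X_a-m)^\top=\widetilde{\mathrm{Cov}}_w+|w|(\mu_w-m)(\mu_w-m)^\top.$$
*Hence $w'\le w$ implies $\widetilde{\mathrm{Cov}}_{w'}\preceq\widetilde{\mathrm{Cov}}_w$. Also, $\widetilde{\mathrm{Cov}}_w=\frac1{2|w|}\sum_{a,b}w_aw_b(X_a-X_b)(X_a-X_b)^\top$.*

**Fact 2 ([JLT20, Lemma 7]).** *If $\mathbf A\succeq\mathbf A'\succeq\mathbf 0$ and $q\in\mathbb N$, then $\mathrm{Tr}(\mathbf A'^{\,q+1})\le\mathrm{Tr}(\mathbf A^q\mathbf A')$.*

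**Fact 3 (Packing SDPs [PTZ16, ALO16]; see [CDG19]).** *Given $y_1,\dots,y_m\in\mathbb R^d$ with $m\le n$, $c\in[0,1]^m$, $\lambda>0$ and $\zeta\in(0,\frac12]$, let*
$$v^*=\max\Big\{|x|:0\le x\le c,\ \sum_ax_ay_ay_a^\top\preceq\lambda\mathbf I\Big\}.$$
*In time $\widetilde O(md)\,\mathrm{poly}(1/\zeta)$ one can find, with high probability, $0\le x\le c$ with $|x|\ge(1-\zeta)v^*$ and $\sum_ax_ay_ay_a^\top\preceq2\lambda\mathbf I$.*

This is the width-independent solver applied to the factorized matrices $\mathrm{diag}(y_ay_a^\top/\lambda,\ e_ae_a^\top/c_a)$ for $c_a>0$. The factor $2$ lets us test a solution by the power method, and so amplify the success probability by repetition.

The next lemma yields Assumption 1 for samples. It uses the barrier method of [BSS12], as does [CSV17, Proposition B.1].

**Lemma 1.** *Let $\xi_1,\dots,\xi_m$ be independent with $\mathbb E\,\xi_a\xi_a^\top\preceq\mathbf I$. After deleting at most $2d$ of them in expectation, the rest satisfy $\sum\xi_a\xi_a^\top\preceq3m\mathbf I$.*

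*Proof.* Start with $\mathbf U=m\mathbf I$. For each $\xi$ in turn, let $\mathbf U'=\mathbf U+2\mathbf I$. If $\xi^\top\mathbf U'^{-1}\xi\le\frac12$, keep $\xi$ and replace $\mathbf U$ by $\mathbf U'-\xi\xi^\top\succ\mathbf 0$. Otherwise delete $\xi$ and replace $\mathbf U$ by $\mathbf U'$.

By Sherman–Morrison, the conditional expectation of the new value of $\mathrm{Tr}\,\mathbf U^{-1}$ is at most
$$\mathrm{Tr}\,\mathbf U'^{-1}+2\,\mathrm{Tr}\,\mathbf U'^{-2}\le\mathrm{Tr}\,\mathbf U^{-1}.$$
So $\mathbb E\,\mathrm{Tr}\,\mathbf U^{-1}\le d/m$ throughout. By Markov's inequality, each vector is deleted with probability at most $2d/m$. At the end, $\mathbf U=3m\mathbf I-\sum_{\rm kept}\xi_a\xi_a^\top\succ\mathbf 0$. ∎

## 3 Warmup: the oracle error and sets of bounded covariance

### 3.1 Certificates for the oracle error

A *certificate* is a list of quadratics $q_i(x)=z_i+\|x-\mu_i\|_{\mathbf M_i}^2$, with $z_i\ge0$ and $\mathbf M_i\succeq\mathbf 0$, such that
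$$q_i(x)+q_j(x)\ge1\quad\text{for all }x\in\mathbb R^d\text{ and }i\ne j.$$
Its *cost* is $\sum_i\alpha_i(z_i+\mathrm{Tr}\,\mathbf M_i)$. Let $\Theta$ be the minimum cost, which is attained by compactness. Certificates appear only in the analysis.

**Lemma 2.** $\Theta/2\le\mathrm{OPT}\le2\Theta$.

*Proof.* The classifier $\arg\min_iq_i(x)$ errs on component $i$ only if $q_i(X)\ge\frac12$. By Markov's inequality this has probability at most $2(z_i+\mathrm{Tr}\,\mathbf M_i)$, which gives the upper bound.

For the lower bound, the constraint on a pair $\{i,j\}$ says that the $(d+1)\times(d+1)$ matrix of $q_i+q_j-1$, as a form in $(1,x)$, is positive semidefinite. This SDP is strictly feasible at $z_i=1$, $\mathbf M_i=\mathbf I$. Let $\mathbf P_i=[-\mu_i\ \ \mathbf I]$. Strong duality gives matrices $\mathbf Z_{ij}=\mathbf Z_{ji}\succeq\mathbf 0$, with top-left entries $p_{ij}$, such that
$$\sum_{i<j}p_{ij}=\Theta,\qquad\sum_{j\ne i}p_{ij}\le\alpha_i,\qquad\sum_{j\ne i}\mathbf P_i\mathbf Z_{ij}\mathbf P_i^\top\preceq\alpha_i\mathbf I.$$
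When $p_{ij}>0$, write the first column of $\mathbf Z_{ij}$ as $p_{ij}(1,m_{ij})$. Then $\mathbf Z_{ij}\succeq p_{ij}(1,m_{ij})(1,m_{ij})^\top$, so
$$\sum_{j\ne i}p_{ij}(m_{ij}-\mu_i)(m_{ij}-\mu_i)^\top\preceq\alpha_i\mathbf I.$$

Let $\mathcal D_i$ put mass $p_{ij}/(2\alpha_i)$ at each of $m_{ij}$ and $2\mu_i-m_{ij}$, for every $j\ne i$, and the remaining mass at $\mu_i$. It has mean $\mu_i$ and covariance at most $\mathbf I$. At $m_{ij}$, every classifier is wrong for component $i$ or for component $j$. Its error is therefore at least $\sum_{i<j}p_{ij}/2=\Theta/2$. ∎

**Proposition 1.** *For all means and weights and every clustering algorithm, the supremum over the $\mathcal D_i$ of the expected error is at least $\mathrm{OPT}-\sqrt{k\ln(n+1)/(2n)}$.*

*Proof.* Condition on the points and the output. The labels are then independent. For each of the at most $(n+1)^k$ matchings, the number of correct points is a sum of independent indicators, with mean at most $\sum_a\max_i\Pr[i\mid X_a]$. By Hoeffding's lemma, the expected maximum over matchings exceeds this by at most $\sqrt{nk\ln(n+1)/2}$. Finally, $1-\mathbb E\max_i\Pr[i\mid X]$ is the Bayes error. ∎

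### 3.2 Purity

Fix a certificate and data satisfying Assumption 1. Define the *charge* of a point by
$$\kappa_a=q_i(X_a)+\mathrm{Tr}\,\mathbf M_i\ \text{ for }a\in S_i,\qquad \kappa_a=1\ \text{ for }a\in B.$$
The total charge satisfies
$$\mathcal E:=\sum_a\kappa_a\le|B|+4\sum_in_i(z_i+\mathrm{Tr}\,\mathbf M_i).\tag{1}$$

**Lemma 3.** *If $\mathrm{Cov}_w\preceq\rho\,\mathbf I$ with $\rho\ge1$, then*
$$|w|-\max_iw(T_i)\ \le\ \sum_iw(T_i)\Big(1-\frac{w(T_i)}{|w|}\Big)\ \le\ 4\rho\,\langle w,\kappa\rangle .$$

*Proof.* The first inequality is immediate. For the second, put $\phi(a,b)=2q_i(X_a)+2\|X_b-\mu_w\|^2_{\mathbf M_i}$ if $a\in S_i$, and $\phi(a,b)=1$ if $a\in B$.

For $a\in S_i$ we have $\phi(a,b)\ge q_i(X_a+X_b-\mu_w)$, and the argument of $q_i$ is symmetric in $a$ and $b$. So $\phi(a,b)+\phi(b,a)\ge1$ whenever $a$ and $b$ lie in different clusters.

The middle expression is the sum of $w_aw_b/|w|$ over such ordered pairs. It is therefore at most $2\sum_aw_a\sum_b\frac{w_b}{|w|}\phi(a,b)$. The covariance bound shows that the inner sum is at most $2\rho\kappa_a$. ∎

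## 4 Fast multifilter with lies

In this section the points are arbitrary, and each has a *capacity* $c_a\in[0,1]$. A *core of size $s$* is a weight vector $0\le w\le c$ with $\frac34s\le|w|\le s$.

**Definition 2 ($R$-cover).** A family $\mathcal F$ of subsets of $W$ is an *$R$-cover* of $W$ if for every $\mu\in\mathbb R^d$ there is $W'\in\mathcal F\cup\{\emptyset\}$ such that
$$|S\setminus W'|\le V_\mu(S)/R^2\quad\text{for all }S\subseteq W.$$

Replacing each member of an $R_1$-cover by an $R_2$-cover of that member gives an $R$-cover with $R^{-2}=R_1^{-2}+R_2^{-2}$. We always discard empty sets.

### 4.1 Reducing Pack to CoreOrCover

Our main routine, Pack, extracts cores in decreasing order of size. It relies on the following lemma, proved in Section 4.2.

**Lemma 4.** *Suppose $|W|\le7n$, $c(W)\le Fs$, and $W$ has diameter at most $\mathrm{poly}(nd)R$. With high probability, $\mathsf{CoreOrCover}(W,c,s,R)$ runs in time $F^{O(1)}\widetilde O(|W|d)$ and returns one of the following:*

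- *a core of size $s$, supported on $W$, with $\mathrm{Cov}_w\preceq\mathrm{poly}(1/\beta)R^2\mathbf I$;*
- *an $R$-cover of $W$ whose members satisfy $c(W')\le s$ and $\sum_{W'}|W'|\le F^\beta|W|$.*

> **Algorithm 1:** $\mathsf{Pack}(P,c,R,s_{\min})$
>
> **Input:** a set $P$ of at most $7n$ points, capacities $c$, $R\ge1$, and a power of two $s_{\min}\ge\frac14$.
>
> 1. In each coordinate, sort the points and cut at every gap longer than $4R\sqrt d$. Let $\mathcal F$ be the common refinement of these $d$ partitions.
> 2. Let $s_0$ be the least power of two that is at least $\max(|P|,s_{\min})$. Let $\Lambda=2+\log_F(56n)$.
> 3. For $\ell=0,1,\dots,\log_2(s_0/s_{\min})$, run *phase* $s=s_02^{-\ell}$:
>    - For each $W\in\mathcal F$, call $\mathsf{CoreOrCover}(W,c,s,R\sqrt{2\Lambda})$ until it returns a cover. Whenever it returns a core $w$, record $w$ and set $c\gets c-w$.
>    - Let $\mathcal F_s$ be the union of the returned covers.
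>    - If $\log_2F$ divides $\ell$, set $\mathcal F\gets\mathcal F_s$.

**Theorem 3.** *There is $K=\mathrm{poly}(1/\beta)$, with $K\ge1/\beta$, such that the following hold with high probability. $\mathsf{Pack}$ runs in time $\widetilde O(n^{1+O(\beta)}d)$. Its cores sum to at most the initial capacities, and each has $\mathrm{Cov}_w\preceq KR^2\mathbf I$. At the end of phase $s$, the family $\mathcal F_s$ is an $R$-cover of $P$, every member has $c(W)\le s$, and $\sum_{W\in\mathcal F_s}|W|\le n^{1+O(\beta)}$.*

*Proof.* The cells of Step 1 have diameter at most $4Rd|P|$. For any $\mu$, all points within distance $2R\sqrt d$ of $\mu$ lie in one cell. Since $\sum_{a\in S}\|X_a-\mu\|^2\le dV_\mu(S)$, at most $V_\mu(S)/(4R^2)$ points of $S$ are farther away. So the cells form a $2R$-cover.

Capacities only decrease, so members of $\mathcal F_s$ have capacity at most $s$ from the end of phase $s$ onwards. The family $\mathcal F$ is refreshed every $\log_2F$ phases, so every call has $c(W)\le Fs$.

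Since $s_0/s_{\min}\le56n$, each $\mathcal F_s$ arises from the cells by at most $\Lambda=O(1/\beta)$ rounds of refinement. It is an $R$-cover because
$$\frac1{4R^2}+\frac{\Lambda}{2\Lambda R^2}\le\frac1{R^2}.$$
Its total size is at most $|P|F^{\beta\Lambda}=n^{1+O(\beta)}$. The covariance bound comes from Lemma 4.

Each core removes at least $\frac34s$ capacity from $W$. So each $W$ is the subject of $O(F)$ calls per phase, and there are $O(\log n)$ phases. The running time follows. ∎

For Theorem 2, take $c\equiv1$ and $s_{\min}=1$, and apply the cover property at the mean of $S$. After phase $s$ it gives $c(S)\le s+|S|/R^2$.

### 4.2 Reducing CoreOrCover to FilterOrSpread

Splits are supplied by the following lemma, proved in Section 4.3. Let $\gamma=1/1400$.

**Lemma 5.** *Let $u$ be a probability vector on a set $W$ of at most $7n$ points with diameter at most $\mathrm{poly}(nd)r$. With high probability, $\mathsf{FilterOrSpread}(W,u,r)$ runs in time $\widetilde O(|W|d)$ and returns one of the following:*

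- *weights $w\le u$ with $|w|\ge\frac34$ and $\mathrm{Cov}_w\preceq O(r^2)\mathbf I$;*
- *a unit vector $v$ and $\theta\in\mathbb R$ such that $\{a:\langle v,X_a\rangle\le\theta\}$ and $\{a:\langle v,X_a\rangle\ge\theta+r\}$ both have $u$-mass at least $\gamma$.*

Set $D=\lceil5\ln F/\gamma\rceil\le6\ln F/\gamma$. Let $\delta$ be the largest reciprocal of an integer with
$$\delta\Big(2+\ln\frac1\delta\Big)\le\frac{\beta\gamma}6.$$
Then $1/\delta=\mathrm{poly}(1/\beta)$ and $\delta\le\gamma/4$.

> **Algorithm 2:** $\mathsf{CoreOrCover}(W,c,s,R)$
>
> 1. If $c(W)\le s$, return $\{W\}$. Otherwise let $r=2R\delta^{-3/2}$.
> 2. Build a binary tree of depth $D$. Each node holds lie counts $(L_a)_{a\in W}$, which are zero at the root. At each internal node:
>    - Let $u_a=\frac{c_a}{s}\min(1,t2^{-L_a})$, with $t$ chosen so that $|u|=1$.
>    - Call $\mathsf{FilterOrSpread}(W,u,r)$. If it returns weights $w$, stop and return the core $sw$.
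>    - Otherwise let $y_a=\langle v,X_a\rangle$. Divide $[\theta,\theta+r]$ into $1/\delta$ equal open intervals. Choose the interval $(l,l+\delta r)$ that minimizes the sum of $\delta^{L_a}$ over the points with $y_a$ in it.
>    - The left child increments $L_a$ when $y_a\ge l+\delta r$. The right child increments $L_a$ when $y_a\le l$.
> 3. Return the sets $\{a\in W:L_a\le\delta D\}$, one for each leaf.

*Proof of Lemma 4.* The tree has fewer than $2^{D+1}=F^{O(1)}$ nodes, and each takes time $\widetilde O(|W|d)$. A returned vector $sw\le su\le c$ is a core of size $s$ with covariance $O(R^2/\delta^3)\mathbf I$. It remains to check the family returned in Step 3.

*Cover property.* Given $\mu$, follow the path that goes left exactly when $\langle v,\mu\rangle\le l+\delta r/2$. A point that lies at a step of this path has $|\langle v,X_a-\mu\rangle|\ge\delta r/2$. So at most $4V_\mu(S)/(\delta r)^2$ points of $S$ lie at each step. By Markov's inequality, the number that lie more than $\delta D$ times is at most
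$$\frac{4V_\mu(S)}{\delta^3r^2}=\frac{V_\mu(S)}{R^2}.$$

*Total size.* Define the volume of a node as $\sum_a\delta^{L_a}$. A point outside the chosen interval contributes $(1+\delta)\delta^{L_a}$ to the two children together, and a point inside contributes $2\delta^{L_a}$. The points inside hold at most a $\delta$ fraction of the volume.

So the total volume grows by a factor of at most $1+2\delta$ per level. A point kept by a leaf contributes at least $\delta^{\delta D}$ to it. Hence
$$\sum_{W'}|W'|\le|W|(1+2\delta)^D\delta^{-\delta D}\le|W|\,e^{D\delta(2+\ln(1/\delta))}\le F^\beta|W|.$$

*Capacity of the leaves.* Ignore points of zero capacity. Let $\mathcal U$ be the set of probability vectors $u'\le c/s$, and define
$$f_L(u')=\ln2\cdot\langle u',L\rangle+\mathrm{KL}\big(u'\,\big\|\,c/c(W)\big),\qquad\Psi(L)=\min_{u'\in\mathcal U}f_L(u').$$
At the vector $u$ used by the algorithm, the gradient of $f_L$ equals $\min(L_a\ln2-\ln t,\,0)$ plus a constant independent of $a$. The first term is negative only where $u_a=c_a/s$. So $\langle\nabla f_L(u),u'-u\rangle\ge0$ for all $u'\in\mathcal U$, and
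$$f_L(u')=f_L(u)+\langle\nabla f_L(u),u'-u\rangle+\mathrm{KL}(u'\|u)\ge\Psi(L)+\mathrm{KL}(u'\|u).$$

Let $E$ be the set of points that lie on passing to a given child. For both children, $u(E)\ge\gamma$. The variational formula for KL divergence gives
$$\mathrm{KL}(u'\|u)+\ln2\cdot u'(E)\ge-\ln\big(1-u(E)/2\big)\ge\gamma/2.$$
Thus $\Psi$ grows by at least $\gamma/2$ per step. It starts at $0$, so $\Psi\ge\gamma D/2$ at every leaf.

Suppose the set $W'$ of some leaf had $c(W')>s$. The normalized restriction of $c$ to $W'$ would belong to $\mathcal U$, giving
$$\Psi\le\delta D+\ln F\le\gamma D/4+\gamma D/5<\gamma D/2.$$
This is a contradiction. ∎

### 4.3 Implementation of FilterOrSpread

We run a filter driven by the potential of [DKKLT22]. If it removes a constant fraction of the mass, we combine all the directions it used into one balanced split. Let $p=\lceil\log_22d\rceil$ and $\bar r=130r$.

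> **Algorithm 3:** $\mathsf{FilterOrSpread}(W,u,r)$
>
> 1. Set $w\gets u$ and let $\mathbf G$ be an empty matrix. Repeat $O(p\log nd)$ times:
>    - Let $\mathbf A=\widetilde{\mathrm{Cov}}_w$, and return $w$ if $\mathbf A=\mathbf 0$. Draw a Gaussian matrix $\mathbf J$ with $O(\log nd)$ rows, and set $\mathbf H=\mathbf J\mathbf A^p/\|\mathbf J\mathbf A^p\|_F$.
>    - Let $m$ be a coordinatewise $u$-median of the vectors $\mathbf HX_a$. Put $\tau_a=\|\mathbf HX_a-m\|^2$, $w_a(t)=w_ae^{-t\tau_a}$ and $g(t)=\sum_aw_a(t)\tau_a$.
>    - If $g(0)\le2\bar r^2$, take $t=0$. Otherwise find $t$ with $g(t)\ge\bar r^2$ and $|w(t)|\ge\frac34$, such that $g(t)\le2\bar r^2$ or $|w(t)|\le\frac45$.
>    - Set $w\gets w(t)$ and append the rows of $\sqrt t\,\mathbf H$ to $\mathbf G$. If $|w|\le\frac45$, go to Step 3.
> 2. Return $w$.
> 3. Try $O(\log nd)$ directions $v\propto\mathbf G^\top\xi$, with $\xi$ standard Gaussian. Return the first that admits a valid $\theta$, together with that $\theta$.

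*Proof of Lemma 5.* *Running time.* We compute $\mathbf H$ by matrix-vector products, without forming $\mathbf A$. Let $\Gamma$ be the diameter of $W$, so that $\tau_a\le\Gamma^2$. Both $g(t)$ and $|w(t)|$ decrease in $t$, and their logarithms are $\Gamma^2$-Lipschitz.

Since $\frac{d}{dt}|w(t)|=-g(t)$, one of the two stopping conditions is reached by time $1/\bar r^2$. The valid values of $t$ then contain an interval of length $\Omega(\Gamma^{-2})$. Bisection finds one in $O(\log nd)$ steps.

*The filter finishes.* Suppose a round ends with $|w|>\frac45$, and let $\mathbf A'\preceq\mathbf A$ be the new matrix. By the Johnson–Lindenstrauss lemma, for all $a,b$,
$$\|\mathbf A^p(X_a-X_b)\|^2\le2\,\mathrm{Tr}(\mathbf A^{2p})\,\|\mathbf H(X_a-X_b)\|^2.$$
By Fact 1, $\mathrm{Tr}(\mathbf H\mathbf A'\mathbf H^\top)\le g(t)\le2\bar r^2$. Facts 1 and 2 now give
$$\mathrm{Tr}\,\mathbf A'^{\,2p+1}\le\mathrm{Tr}(\mathbf A^{2p}\mathbf A')\le2\,\mathrm{Tr}(\mathbf A^{2p})\,\mathrm{Tr}(\mathbf H\mathbf A'\mathbf H^\top)\le4\bar r^2\,\mathrm{Tr}\,\mathbf A^{2p}.$$
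Treating the eigenvalues above and below $8\bar r^2$ separately,
$$\mathrm{Tr}\,\mathbf A'^{\,2p}\le\tfrac12\mathrm{Tr}\,\mathbf A^{2p}+d(8\bar r^2)^{2p}.$$
Initially this potential is at most $d\Gamma^{4p}$. At Step 2 it is at most $3d(8\bar r^2)^{2p}$, so $\|\widetilde{\mathrm{Cov}}_w\|_{\rm op}\le16\bar r^2$.

*The filter stops early.* Concatenate the rounds into one process in continuous time. Mass is lost at rate at least $\bar r^2$, and at most $\frac14$ is lost in all. The total time equals $\|\mathbf G\|_F^2$, so $\|\mathbf G\|_F^2\le1/(4\bar r^2)$.

Write $w_a(t)=u_ae^{-h_a(t)}$, where $h_a'=\tau_a$, and define
$$Y_{ab}=\int e^{-h_a(t)-h_b(t)}\,\|\mathbf H_t(X_a-X_b)\|^2\,dt .$$
Dropping the exponential gives $Y_{ab}\le\|\mathbf G(X_a-X_b)\|^2$. Since $\|\mathbf H_t(X_a-X_b)\|^2\le2(h_a'+h_b')$, we also have $Y_{ab}\le2$.

In each coordinate of $\mathbf H_tX$, both closed sides of the median retain $w(t)$-mass at least $\frac14$. Therefore $\sum_bw_b(t)\|\mathbf H_t(X_a-X_b)\|^2\ge\tau_a/4$, and
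$$\sum_{a,b}u_au_bY_{ab}\ge\frac14\int g(t)\,dt\ge\frac1{20}.$$
It follows that the pairs with $\|\mathbf G(X_a-X_b)\|^2\ge\frac1{40}$ have $(u\times u)$-mass at least $\frac1{80}$.

Each such pair has $|\langle\mathbf G^\top\xi,X_a-X_b\rangle|\ge\frac1{10}$ with probability at least $\frac12$. So with probability at least $\frac1{320}$, the pairs with this property have mass at least $\frac1{320}$. Also $\|\mathbf G^\top\xi\|\le13/\bar r$ except with probability at most $\frac1{640}$. When both events occur, pairs of mass at least $\frac1{320}>4\gamma$ are at least $r$ apart along $v$.

One of these pairs lies between the lower and upper $\gamma$-quantiles of $\langle v,X\rangle$. The lower quantile is then a valid $\theta$. Each trial thus succeeds with probability at least $\frac1{640}$, and can be checked by sorting. ∎

## 5 Clustering mixture models

### 5.1 Full algorithm

Let $K$ be as in Theorem 3, and let $H$ be the least integer with $4^H>500Kn$.

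> **Algorithm 4:** $\mathsf{Cluster}(X_1,\dots,X_n)$
>
> 1. **Find cores.** Run $\mathsf{Pack}$ on the data with $c\equiv1$, $R=5$ and $s_{\min}=\frac14$. Let $w^{(1)},w^{(2)},\dots$ be the cores in order of extraction. Core $j$ has size $s_j$ and *center* $m_j=\mu_{w^{(j)}}$.
> 2. **List candidates.** Set $A_j=\emptyset$ for all $j$. For each size $s$, form a point set from the centers with $s_j=s$, each of capacity $1$, and the data, each of capacity $0$. For $h=0,\dots,H$:
>    - Run $\mathsf{Pack}$ on this set with $R=2^h$ and $s_{\min}=32$, starting from the capacities left by the previous run.
>    - For each $W\in\mathcal F_{32}$ and each center $j\in W$ with remaining capacity at least $\frac12$, add the data points of $W$ to $A_j$.
> 3. **Grow.** Give every data point capacity $1$ again. For $j=1,2,\dots$, apply Fact 3 $\lceil3/\beta\rceil$ times to the vectors $(X_a-m_j)_{a\in A_j}$, with $\lambda=4000Ks_j$ and $\zeta=n^{-\beta}$. Subtract each solution from the capacities, and let $x^{(j)}$ be the sum of these solutions.
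> 4. Return the parts $\{a:x^{(j)}_a>\frac12\}$, and one more part holding all remaining points.

**Theorem 4.** *With high probability, $\mathsf{Cluster}$ runs in time $\widetilde O(n^{1+O(\beta)}d)$. Under Assumption 1, and for every certificate, it misclassifies at most $O(K^2)\,\mathcal E+1$ points.*

We first bound the running time. Every core has mass at least $\frac3{16}$, so there are at most $6n$ centers and Theorem 3 applies to every run. There are $O(\log^2n)$ runs.

In Step 2, each $W$ contains at most $64$ centers of capacity at least $\frac12$. Hence $\sum_j|A_j|=\widetilde O(n^{1+O(\beta)})$, and Fact 3 gives the bound for Step 3.

### 5.2 Error analysis

Let $y^{(j)}=w^{(j)}+x^{(j)}$. The *owner* $o(j)$ of core $j$ is a label $i$ that maximizes $y^{(j)}(T_i)$. Define
$$\iota_j=|y^{(j)}|-y^{(j)}(T_{o(j)}),\qquad b_i=\sum_{j:\,o(j)\ne i}y^{(j)}(T_i),\qquad e_i=|T_i\setminus S_i|.$$
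Thus $\iota_j$ is the foreign mass held by core $j$, and $b_i$ is the mass of cluster $i$ held by cores with other owners.

The second moment of $y^{(j)}$ about $m_j$ is $O(Ks_j/\beta)\mathbf I$, and $|y^{(j)}|\ge\frac34s_j$. So its covariance is $O(K^2)\mathbf I$. Since $\sum_jy^{(j)}\le2$ at every point, Lemma 3 gives
$$\sum_ib_i=\sum_j\iota_j=O(K^2)\,\mathcal E,\qquad\text{and also}\quad\sum_ie_i=|B|\le\mathcal E.\tag{2}$$

Ignore empty clusters. Let $j(i)$ be the first core with owner $i$, if there is one. Call $i$ *served* if $j=j(i)$ exists, $s_j>n_i/8$, and $w^{(j)}(S_i)\ge\frac12|w^{(j)}|$. A served cluster has
$$w^{(j(i))}(S_i)\ge\tfrac3{64}n_i.\tag{3}$$

**Lemma 6.** *The unserved clusters have total size $O(K^2)\,\mathcal E$. Every served cluster has $V_{m_{j(i)}}(S_i)\le500Kn_i$.*

*Proof.* Let $s$ be the power of two in $(n_i/8,n_i/4]$. Apply the cover property at $\mu_i$ after phase $s$ of Step 1. The capacity left on $S_i$ is at most $s+3n_i/25\le n_i/2$. So cores of size greater than $n_i/8$ hold at least $n_i/2-e_i$ of $S_i$.

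If $i$ owns none of these cores, then $n_i\le2(b_i+e_i)$. If it owns one, then $j=j(i)$ has $s_j>n_i/8$, because sizes do not increase. In that case $i$ is unserved only if
$$\iota_j+e_i\ge\tfrac12|w^{(j)}|\ge\tfrac3{64}n_i.$$
The indices $j(i)$ are distinct, so the first claim follows from (2).

Now let $i$ be served, $j=j(i)$ and $w=w^{(j)}$. For every unit vector $v$,
$$w(S_i)\langle v,m_j-\mu_i\rangle^2\le2\sum_{a\in S_i}w_a\big(\langle v,X_a-m_j\rangle^2+\langle v,X_a-\mu_i\rangle^2\big)\le50K|w|+6n_i.$$
By (3) and $w(S_i)\ge|w|/2$, we get $\|m_j-\mu_i\|^2\le100K+128$. Therefore
$$V_{m_j}(S_i)\le6n_i+2n_i\|m_j-\mu_i\|^2\le500Kn_i.\qquad∎$$

**Lemma 7.** $\sum_{i\text{ served}}|S_i\setminus A_{j(i)}|=O(K^2)\,\mathcal E$.

*Proof.* Call the cores found in Step 2 *crowds*. A crowd $\nu$ is a weight vector on the centers of one size, and $h(\nu)$ denotes the run that found it.

*Loss of one cluster.* Let $i$ be served and $j=j(i)$. Suppose center $j$ has capacity at least $\frac12$ after run $h$. Apply the cover property at $\mu=m_j$, both to the singleton $\{j\}$ and to $S_i$. It gives a set $W$ that contains $j$ and all but $500Kn_i4^{-h}$ points of $S_i$. So $|S_i\setminus A_j|\le500Kn_i4^{-h}$. For $h=H$ this means $S_i\subseteq A_j$.

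Otherwise, let $h^*$ be the first run after which the capacity of $j$ is below $\frac12$. Then $|S_i\setminus A_j|\le2000Kn_i4^{-h^*}$. This follows from run $h^*-1$, and is trivial if $h^*=0$. The crowds of runs $0,\dots,h^*$ put total weight more than $\frac12$ on $j$. In either case,
$$|S_i\setminus A_j|\le4000K\,n_i\sum_\nu\nu_j\,4^{-h(\nu)}.\tag{4}$$

*Charging a crowd.* Fix a crowd $\nu$ on the centers of size $s$, found in run $h$. Let $\omega=\sum_j\nu_jw^{(j)}$, a fractional subset of the data. By Fact 1 and Theorem 3, its second moment about the $\nu$-mean of the centers is at most $s|\nu|(25K+4^hK)\mathbf I$. Since $|\nu|\ge24$, we also have $|\omega|\ge\frac34s|\nu|\ge18s$. Thus $\mathrm{Cov}_\omega\preceq35K4^h\mathbf I$.

For each served $i$ with $s_{j(i)}=s$, inequality (3) gives
$$\tfrac3{64}n_i\nu_{j(i)}\le\omega(T_i)\le n_i<8s<\tfrac12|\omega|.$$
The second inequality of Lemma 3 therefore yields
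$$4^{-h}\sum_{i\text{ served}}n_i\nu_{j(i)}=O(K)\,\langle\omega,\kappa\rangle.$$

Capacities carry over between runs, so $\sum_\nu\nu_j\le1$ for every $j$. The vectors $\omega$ of all crowds then sum to at most $\sum_jw^{(j)}\le1$. Sum the last display over all crowds and apply (4). ∎

*Proof of Theorem 4.* Let $i$ be served and $j=j(i)$. Let $Q$ be the capacity of $S_i\cap A_j$ when Step 3 reaches $j$. All earlier cores have other owners, so
$$Q\ge n_i-e_i-|S_i\setminus A_j|-b_i.$$

By Lemma 6, $V_{m_j}(S_i)\le500Kn_i\le4000Ks_j$. So in each application of Fact 3, the capacity remaining on $S_i\cap A_j$ is a feasible solution. Its mass is at least $Q$ minus the mass taken so far by core $j$. Each application therefore multiplies this deficit, when positive, by at most $\zeta$.

Hence $|x^{(j)}|\ge Q-n^{-2}$. Since $x^{(j)}(T_i)\ge|x^{(j)}|-\iota_j$,
$$n_i-x^{(j)}(T_i)\le e_i+b_i+\iota_j+|S_i\setminus A_j|+n^{-2}.$$

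Match cluster $i$ to part $j$. At most $2(n_i-x^{(j)}(T_i))$ points of $T_i$ fall outside this part. Sum over the served clusters, and count every point of an unserved cluster as an error. By (2) and Lemmas 6 and 7, the total is at most $O(K^2)\,\mathcal E+1$. ∎

**Corollary 1.** *On an $\eta$-corrupted sample, $\mathsf{Cluster}$ has expected error at most $\mathrm{poly}(1/\beta)\,(\mathrm{OPT}+\eta+kd/n)$.*

*Proof.* Let $T_i$ be the indices originally drawn from $\mathcal D_i$. Condition on the labels and apply Lemma 1 to each cluster before corruption. Let $S_i$ consist of the points that are kept and not corrupted. Then Assumption 1 holds, and $\mathbb E|B|\le2kd+\eta n$.

Take a certificate of minimum cost. By (1) and Lemma 2,
$$\mathbb E\,\mathcal E\le2kd+\eta n+8n\,\mathrm{OPT}.$$
Now apply Theorem 4, aborting if the time bound is exceeded. The failure event adds at most one misclassified point in expectation. ∎

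Taking $\beta$ to be a small constant multiple of $\epsilon_0$ proves Theorem 1. Taking $\beta=1/\log_2n$ gives the nearly-linear time version.

### 5.3 Consequences for specific arrangements

**Proposition 2.** *Suppose the means are pairwise at least $\Delta$ apart.*

1. *If their affine span has dimension $p$, then $\mathrm{OPT}\le4p/\Delta^2$. In particular, $\mathrm{OPT}\le4k/\Delta^2$.*
2. *If every ball in the metric space of means is covered by $\chi$ balls of half the radius, then $\mathrm{OPT}\le22\chi^6/\Delta^2$.*
3. *In all cases, $\mathrm{OPT}\le4\sum_i\alpha_i\sum_{j\ne i}\|\mu_i-\mu_j\|^{-2}$.*

*Proof.* We construct certificates with $z_i=0$ and apply Lemma 2. If $\mathbf M_i,\mathbf M_j\succeq\mathbf M\succeq\mathbf 0$, then $q_i+q_j\ge\frac12\|\mu_i-\mu_j\|^2_{\mathbf M}$ everywhere.

For part 1, take $\mathbf M_i=2\mathbf\Pi/\Delta^2$, where $\mathbf\Pi$ projects onto the span of the differences of the means. For part 3, take
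$$\mathbf M_i=2\sum_{j\ne i}\frac{(\mu_i-\mu_j)(\mu_i-\mu_j)^\top}{\|\mu_i-\mu_j\|^4}.$$

For part 2 and each $t\in\{\Delta,2\Delta,4\Delta,\dots\}$, choose a maximal $t/8$-separated set of means as a net. At most $\chi^6$ net points lie within $3t$ of $\mu_i$. Let $\mathbf\Pi_{i,t}$ project onto the span of their differences, and set $\mathbf M_i=\sum_t8\mathbf\Pi_{i,t}/t^2$. Its trace is at most $11\chi^6/\Delta^2$.

Suppose $\|\mu_i-\mu_j\|\in[t,2t)$. Let $v$ be the unit direction between the net points nearest to $\mu_i$ and to $\mu_j$. Then $v$ lies in the ranges of both $\mathbf\Pi_{i,t}$ and $\mathbf\Pi_{j,t}$, and $|\langle v,\mu_i-\mu_j\rangle|\ge t/2$. Taking $\mathbf M=8vv^\top/t^2$ shows that $q_i+q_j\ge1$. ∎

Parts 1 and 2, combined with Corollary 1, give the first two consequences stated in Section 1.1.

For the third, we use an example in the spirit of one that [DKLP25] gives for unequal scales. Let $k=2m$ and $d\ge2k$. Take the uniform mixture with means
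$$k\,e_a\pm\tfrac{\sqrt k}2e_{m+a},\qquad a\in[m],$$
and standard Gaussian noise on the last $d-k$ coordinates only. Part 3 gives $\mathrm{OPT}\le6/k$. So for fixed $\epsilon_0$, our expected error is $O(1/k)$ once $n\ge k^2d$.

The covariance of this mixture is block diagonal. It equals $\frac12\mathbf I$ on coordinates $m+1,\dots,k$, and $\mathbf I$ on the last $d-k\ge k$ coordinates. Its top $k$ principal components are therefore orthogonal to $e_{m+1},\dots,e_k$. After projection, the two components in each pair have the same law, and every classifier has error at least $\frac12$.
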